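\documentclass[a4paper]{article}
\usepackage{amsmath,amsthm}
\usepackage{bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Verifying Equilibria of Undirected Reputation Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
D. Avis, K. Iwama and D. Paku introduced a game in which each node of an
undirected graph tries to raise its PageRank by deleting incident edges.
Their main result is that one can recognize a Nash equilibrium, or else find an
improving strategy, with $O(n^2)$ arithmetic operations on an $n$-node tree and
$O(2^kn^4)$ on a general graph, where $k$ is the largest degree within a
biconnected component. We give a short, self-contained proof of both bounds.
It rests on one observation: a strategy is improving exactly when the player,
with her value frozen at her present PageRank, receives more than that value.
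The proof needs no potentials, fractional programming, line arrangements or
inclusion--exclusion. The same observation also yields the bounds of
Avis, Iwama and Paku for their two models with edge addition.
\end{abstract}

\section{Introduction}

The PageRank of Brin and Page \cite{brin} scores a node by the long-run fraction
of time that a random walk with restarts spends there. A node can influence
its score through its choice of links, and Hopcroft and Sheldon \cite{hs}
analysed the resulting game on directed graphs.

Avis, Iwama and Paku \cite{isaac,aip} carried the game over to undirected graphs.
In their principal model, the \emph{deletion-model}, a player may remove edges
at her own node. They proved that Nash equilibria can be verified in $O(n^2)$
time on trees and in $O(2^kn^4)$ time on general graphs, where $k$ is the largest
degree within a biconnected component. Our aim is a simpler proof of this result.
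As in their work, an arithmetic operation or comparison takes unit time.

{\bf Motivation.}
Removing an undirected edge changes the walk at both of its ends, so the payoff
is a complicated function of the strategy. The proof in \cite{aip}, the only one
we know, writes this function as a quotient of hitting probabilities, called
potentials, and studies a sequence of fractional and integer programs.
For trees it specializes Megiddo's parametric method \cite{megiddo}, and reaches
quadratic time by building an arrangement of lines and traversing its layers.
For general graphs it expands numerator and denominator as multilinear
polynomials by inclusion--exclusion, and later converts them into a knapsack
problem.

We never form the quotient. We freeze the player's value at her present PageRank
and ask how much comes back to her. Once the number of retained edges is fixed,
this amount is a plain sum, with one term for each component left by removing
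her node.

{\bf Outline of the paper.}
Section \ref{prelim} justifies the freezing step directly from the PageRank
equation. Section \ref{deletion} proves the main result: the sum is maximized by
insertion sort for trees (Section \ref{trees}) and by one recurrence for general
graphs (Section \ref{general}). Section \ref{addition}, which is not needed for
the main result, derives the other two algorithmic bounds of \cite{aip}. These are
$O(n^3)$ for the request-delete-model on trees and $O(2^{2k}n^5)$ for the
add-delete-model.

{\bf Related work.}
All four bounds are due to Avis, Iwama and Paku, and we keep several of their
ideas: splitting the graph at the player, fixing the number of retained edges,
eliminating a tree from its leaves, and combining components by a knapsack-type
recurrence. For general graphs they also compare with the present payoff instead
of computing the optimum. Our contribution is to make this comparison at the
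outset, in the PageRank equation itself, and to show that the rest of the
machinery can then be dropped.

Lemma \ref{freeze} is a special case of the standard relation between the error
and the residual of an approximate PageRank vector, used for example by Andersen,
Chung and Lang \cite{acl}. Boldi et al.\ \cite{boldi} apply a relation of the same
kind to the addition of an undirected edge. Maintaining the order of linearly
changing keys by insertion sort is folklore. For directed graphs, the
optimization of PageRank is studied in \cite{csaji,kerchove}, and the dependence
of equilibria on the jump probability in \cite{chen}. Our proofs assume no result
from these papers.

\section{Preliminaries}
\label{prelim}

\subsection{PageRank values}

Fix a set $V$ of $n$ nodes, a probability distribution $\bm q$ on $V$ and a jump
probability $0<\alpha<1$. Put $\beta=1-\alpha$. Given a graph on $V$, directed or
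not, let $P$ be the transition matrix of the walk that follows a uniformly chosen
outgoing link. At a node $u$ without such links the walk waits for its next jump,
so $P_{uu}=1$. The PageRank is the row vector $\bm\pi$ determined by
\begin{equation}
\label{pr}
\pi_u=\alpha q_u+\beta(\bm\pi P)_u\qquad(u\in V).
\end{equation}
It exists and is unique because $(I-\beta Q)^{-1}=\sum_{j\ge0}\beta^jQ^j$ for
every nonnegative matrix $Q$ with row sums at most one.\footnote{This is the
payoff used in \cite{aip}, also when deletions isolate other nodes. Their
potentials towards $v$ satisfy $\phi_v=1$ and $\phi_u=\beta(P\bm\phi)_u$ for
$u\ne v$. Multiplying (\ref{pr}) by $\phi_u$ and summing gives
$\pi_v(1-\beta(P\bm\phi)_v)=\alpha\sum_uq_u\phi_u$, which is their formula (2).}

\subsection{Freezing a node}

\begin{lemma}
\label{freeze}
For each node $v$ and real number $p$ there is a unique vector $\bm x$ that has
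$x_v=p$ and satisfies {\rm(\ref{pr})} at every $u\neq v$. Moreover, $\pi_v-p$ has
the same sign as
\[
r=\alpha q_v+\beta(\bm xP)_v-p.
\]
\end{lemma}

\begin{proof}
The unknowns $x_u$, $u\ne v$, have the invertible coefficient matrix $I-\beta Q$,
where $Q$ is $P$ without row and column $v$. Subtracting the equations for
$\bm x$ from those for $\bm\pi$ gives $(\bm\pi-\bm x)(I-\beta P)=r\bm e_v$, where
$\bm e_v$ is the unit vector at $v$. Hence
$\pi_v-p=r\sum_{j\ge0}\beta^j(P^j)_{vv}$, and the sum is at least one.
\end{proof}

\section{The Deletion Model}
\label{deletion}

Let $G$ be a simple undirected graph on $V$, with neighbourhoods $\Gamma(u)$,
degrees $d_u$ and PageRank $\bm\pi$. Fix a player $v$. For a nonempty set
$S\subseteq V\setminus\{v\}$, form $G_S$ by replacing the edges at $v$ with edges
from $v$ to $S$, and let $\bm\pi(S)$ be its PageRank.

In the deletion-model a \emph{strategy} of $v$ is a nonempty set
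$S\subseteq\Gamma(v)$ of neighbours to retain. It is \emph{improving} if
$\pi_v(S)>\pi_v$, and $G$ is a \emph{Nash equilibrium} if no player has an
improving strategy. The empty set is excluded, as in \cite{aip}. Its payoff would
be $q_v$, so admitting it would cost one more comparison per player.

Let $C_1,\dots,C_m$ be the components of $G-v$. Suppose that $v$ is joined to a
nonempty set $T\subseteq C_i$ and has value $t$ per edge. Writing $[u\in T]$ for
the indicator of $T$, a node $u\in C_i$ then has degree
$d_u^T=|\Gamma(u)\setminus\{v\}|+[u\in T]\geq1$. The PageRank equations on $C_i$,
written for the values per edge $y_u$, are
\begin{equation}
\label{local}
d_u^T\,y_u=\alpha q_u+\beta\sum_{w\in\Gamma(u)\setminus\{v\}}y_w+\beta t\,[u\in T]
\qquad(u\in C_i).
\end{equation}
The matrix of this system is strictly diagonally dominant and does not involve
$t$. So the solution is unique and is affine in $t$. The amount that $C_i$ returns
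to $v$ is
\[
f_i(T,t)=\beta\sum_{u\in T}y_u,\qquad\mbox{and we put } f_i(\emptyset,t)=0.
\]

\begin{lemma}
\label{test}
If $|S|=l\ge1$ and $p$ is real, then $\pi_v(S)-p$ has the same sign as
\[
\alpha q_v+\sum_{i=1}^m f_i(S\cap C_i,\,p/l)-p.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{freeze} to $G_S$. Whenever $T=S\cap C_i$ is nonempty, the numbers
$y_u=x_u/d_u^T$ solve (\ref{local}) with $t=p/l$. Therefore
$\beta(\bm xP)_v=\beta\sum_{u\in S}y_u=\sum_if_i(S\cap C_i,p/l)$.
\end{proof}

It remains to maximize this sum, with $p=\pi_v$, for each $l=1,\dots,d_v$.

\subsection{Trees}
\label{trees}

\begin{theorem}[{\cite[Theorem 3.1]{aip}}]
\label{thmtree}
There is an $O(n^2)$ time algorithm which, for any tree $G$ and any $\alpha$ and
$\bm q$, either confirms that $G$ is a Nash equilibrium of the deletion-model or
outputs an improving strategy for some player.
\end{theorem}

\begin{proof}
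Root $G$ at $v$. Each component of $G-v$ contains one neighbour of $v$. If that
neighbour is retained and we set $y_v=t$, then (\ref{local}) reads
$d_uy_u=\alpha q_u+\beta\sum_cy_c+\beta y_{u'}$, where $u'$ is the parent of $u$
and $c$ runs over its $d_u-1$ children. Substituting from the leaves upwards gives
$y_u=a_u+b_uy_{u'}$, where
\begin{equation}
\label{ab}
a_u=\frac{\alpha q_u+\beta\sum_ca_c}{d_u-\beta\sum_cb_c},\qquad
b_u=\frac{\beta}{d_u-\beta\sum_cb_c}.
\end{equation}
By induction the denominators are at least one, $a_u\ge0$ and $0<b_u\le\beta$.
By Lemma \ref{test}, for a strategy $S$ of size $l$ the sign of $\pi_v(S)-p$ is
that of
\begin{equation}
\label{treetest}
\alpha q_v+\beta\sum_{u\in S}\Bigl(a_u+\frac{b_up}{l}\Bigr)-p.
\end{equation}
Taking $S=\Gamma(v)$, we find $p=\pi_v$ as the unique root of this affine function
of $p$. Fix this $p$, and call $a_u+b_up/l$ the \emph{score} of $u$. Then $v$ has
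an improving strategy of size $l$ if and only if the $l$ neighbours of highest
score make (\ref{treetest}) positive.

For $l=1,\dots,d_v$ in turn, order the neighbours by insertion sort, each time
starting from the previous order. A pass costs $O(d_v)$ plus the number of
exchanges, and only pairs that are strictly out of order are exchanged. The
difference of two scores is monotone in $l$, so each pair is exchanged at most
twice over all passes. Thus player $v$ takes $O(n)$ time for (\ref{ab}) and
$O(d_v^2)$ time for sorting and testing. Since
$\sum_vd_v^2\le n\sum_vd_v<2n^2$, the total is $O(n^2)$.
\end{proof}

\subsection{General Graphs}
\label{general}

Let $k=k(G)$ be the largest degree that a node has within a biconnected component
of $G$, with $k=1$ if $G$ has no cycle.

\begin{theorem}[{\cite[Theorem 3.2]{aip}}]
\label{thmgen}
There is an $O(2^kn^4)$ time algorithm which, for any graph $G$ with $k=k(G)$ and
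any $\alpha$ and $\bm q$, either confirms that $G$ is a Nash equilibrium of the
deletion-model or outputs an improving strategy for some player.
\end{theorem}

\begin{proof}
Solve (\ref{pr}) in $O(n^3)$ time. Fix $v$, and put $p=\pi_v$ and
$U_i=\Gamma(v)\cap C_i$. Any two edges from $v$ to $C_i$ lie on a common cycle, so
$|U_i|\le k$. For each $i$ and each nonempty $T\subseteq U_i$, find the affine
function $f_i(T,\cdot)$ by solving (\ref{local}) at $t=0$ and $t=1$. Gaussian
elimination does this in $O(2^k\sum_i|C_i|^3)=O(2^kn^3)$ time.

Given $l\in\{1,\dots,d_v\}$, let $W_i(j)$ be the largest total that
$C_1,\dots,C_i$ can return at $t=p/l$ when exactly $j$ edges to them are retained,
or $-\infty$ if this is impossible. Then $W_0(0)=0$ and
\begin{equation}
\label{dp}
W_i(j)=\max_{T\subseteq U_i}\bigl\{W_{i-1}(j-|T|)+f_i(T,p/l)\bigr\}.
\end{equation}
By Lemma \ref{test}, $v$ has an improving strategy of size $l$ if and only if
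$\alpha q_v+W_m(l)>p$. In that case, tracing back the maximizing sets $T$ produces
one.

There are $O(n^3)$ triples $(l,i,j)$, and each maximum has at most $2^k$ terms.
So each of the $n$ players takes $O(2^kn^3)$ time.
\end{proof}

\section{Models with Edge Addition}
\label{addition}

The proof of the main result is now complete. We show how to adapt it to the
other two models of \cite{aip}.

\subsection{Request-Delete Model}

Here $v$ retains a set $S\subseteq\Gamma(v)$ and adds directed links to a set $F$
of non-neighbours other than herself, with $S\cup F\ne\emptyset$.

\begin{theorem}[{\cite[Theorem 4.4]{aip}}]
For any tree $G$ and any $\alpha$ and $\bm q$, time $O(n^3)$ suffices to confirm
that $G$ is a Nash equilibrium of the request-delete-model or to find an improving
strategy.
\end{theorem}

\begin{proof}
Root $G$ at $v$ and fix $l=|S|+|F|$. Freeze $v$ at $p=\pi_v$, which is positive
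since $G$ is connected, and put $t=p/l$. A neighbour $w$ has score $a_w+b_wt$, as
before. For a proper descendant $u$ of $w$, define the score of $u$ as
$t\prod_zb_z$, where $z$ runs over the path from $u$ to $w$, both ends included.
This is less than the score of $w$.

A link from $v$ to $u$ adds $\beta t$ to the term $\alpha q_u$. If $w$ is retained,
then by (\ref{ab}) this raises $a_w$ by the score of $u$, and the effects of
several links add up. If $w$ is not retained, its branch returns nothing. So the
amount returned to $v$ is at most $\beta$ times the total score of $S\cup F$, with
equality if every node of $F$ lies below a node of $S$. The $l$ nodes of highest
score meet this condition, and hence maximize the return. By Lemma \ref{freeze}
they are the only candidate that must be tested.

All scores are affine in $1/l$, so insertion sort handles $l=1,\dots,n-1$ in
$O(n^2)$ time per player, as in Theorem \ref{thmtree}.
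\end{proof}

\subsection{Add-Delete Model}

Here $v$ may delete edges and may also add one undirected edge $vu$, provided that
the move as a whole strictly raises the PageRank of $u$.

\begin{theorem}[{\cite[Theorem 5.1]{aip}}]
For any graph $G$ with $k=k(G)$ and any $\alpha$ and $\bm q$, time $O(2^{2k}n^5)$
suffices to confirm that $G$ is a Nash equilibrium of the add-delete-model or to
find an improving strategy.
\end{theorem}

\begin{proof}
Theorem \ref{thmgen} covers the moves that add no edge. For the others, let $S$ be
the new neighbourhood of $v$. Fix $v$, the new neighbour $u\in C_h$, and the set
$T=S\cap C_h$, which consists of $u$ and a subset of $U_h$.

The solution of (\ref{local}) has $d_u^Ty_u=\zeta+\eta t$. Here $\eta>0$, since by
the geometric series the inverse of the matrix of (\ref{local}) is nonnegative
with positive diagonal. If $|S|=l$, the numbers $\pi_w(S)/d_w^T$ solve
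(\ref{local}) with $t=\pi_v(S)/l$, so $\pi_u(S)=\zeta+\eta\,\pi_v(S)/l$. Thus both
players gain exactly when
\[
\pi_v(S)>p_l:=\max\{\pi_v,\ l(\pi_u-\zeta)/\eta\}.
\]
We decide this by Lemma \ref{test} and (\ref{dp}), using $p_l$ for $p$ and allowing
only the choice $T$ in $C_h$. All values of $l$ together take $O(2^kn^3)$ time, and
there are at most $2^kn^2$ triples $(v,u,T)$.
\end{proof}

\section{Conclusion}

Freezing one node turns the comparison of two PageRank values into an additive
test. The bounds of Avis, Iwama and Paku then follow from Gaussian elimination,
insertion sort and one recurrence. In the deletion-model the only exponential step
is the enumeration of the edges retained within one component. We leave open their
question of whether equilibria of general graphs can be verified in polynomial
time.

\begin{thebibliography}{10}

\bibitem{acl}
R. Andersen, F. Chung and K. Lang.
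Using PageRank to locally partition a graph.
\emph{Internet Mathematics} 4(1):35--64, 2007.

\bibitem{isaac}
D. Avis, K. Iwama and D. Paku.
Verifying Nash equilibria in PageRank games on undirected web graphs.
In \emph{Algorithms and Computation (ISAAC 2011)}, Springer, 2011.

\bibitem{aip}
D. Avis, K. Iwama and D. Paku.
Reputation games for undirected graphs.
\emph{Discrete Applied Mathematics} 166, 2014.
Theorem and equation numbers refer to arXiv:1205.6683.

\bibitem{boldi}
P. Boldi, D. D'Ascenzo, F. Furia and S. Vigna.
Semi-monotonicity for spectral centrality measures.
arXiv:2609.24683, 2026.

\bibitem{brin}
S. Brin and L. Page.
The anatomy of a large-scale hypertextual Web search engine.
\emph{Computer Networks and ISDN Systems} 30:107--117, 1998.

\bibitem{chen}
W. Chen, S.-H. Teng, Y. Wang and Y. Zhou.
On the $\alpha$-sensitivity of Nash equilibria in PageRank-based network
reputation games.
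In \emph{Frontiers in Algorithmics (FAW 2009)}, Springer, 2009.

\bibitem{csaji}
B. Cs. Cs\'aji, R. M. Jungers and V. D. Blondel.
PageRank optimization by edge selection.
arXiv:0911.2280, 2009.

\bibitem{hs}
J. Hopcroft and D. Sheldon.
Network reputation games.
Technical report, Cornell University, 2008.

\bibitem{kerchove}
C. de Kerchove, L. Ninove and P. Van Dooren.
Maximizing PageRank via outlinks.
arXiv:0711.2867, 2007.

\bibitem{megiddo}
N. Megiddo.
Combinatorial optimization with rational objective functions.
\emph{Mathematics of Operations Research} 4(4):414--424, 1979.

\end{thebibliography}

\end{document}
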